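# WHEN DOES A MARKOV CHAIN MEET ITS OWN PAST?

Claude

*Autonomous unpublished manuscript*

Glynn and Wong proposed taking both members of a coupling from one trajectory of an irreducible, positive recurrent, continuous-time Markov chain. The trajectory is shifted by the hitting time of a target drawn from the stationary distribution, and one waits for the original and shifted paths to meet. We compare the mean of this self-meeting time with that of the independent coupling time. For reversible chains, with any initial distribution, the two means agree up to a universal constant factor. Over all irreducible chains with $n$ states, the supremum of their ratio is $\exp(n/e+o(n))$. The second result rests on showing that the infimum of $\operatorname{tr}e^{Q}$ over $n\times n$ generators $Q$ is $\exp(-n/e+o(n))$. We also show that the estimator based on the self-meeting time can be biased.

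## 1. INTRODUCTION

When the stationary distribution $\pi$ of a Markov chain $X$ is known, transient expectations can be estimated by running $X$ beside a stationary version until the two meet. Glynn and Wong [6] developed this method. Its simplest form uses independent copies, whose meeting time we call $\tau$. In their Section 3, they also suggest a construction that needs only one path. Draw $Z$ from $\pi$, independently of $X$, and put
$$S=\inf\{t\ge0:X(t)=Z\},\qquad T=\inf\{t\ge0:X(t)=X(S+t)\}. \tag{1.1}$$
They caution that $ET$ may be much larger than $E\tau$. We ask when this happens, and by how much.

The time $T$ is the wait for a loop of prescribed duration $S$. For a fixed duration, such waits have been studied for Brownian motion by Shepp [16] and for simple random walk by Pitman and Tang [13], who proved that the mean wait has the order of the duration. For general chains, there is a theory of meetings and intersections of *independent* copies (see Aldous [2], Addario-Berry et al. [1], and Peres et al. [12]). It does not cover $T$, because the trailing particle eventually repeats every move of the leading one. Nor does the theory of lagged couplings in Jacob et al. [8], where two paths are generated. We know of no earlier comparison of $T$ with $\tau$.

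Section 2 places the two times on one probability space. It also shows that, contrary to the suggestion in [6], $T$ cannot in general be used as a coupling time without introducing bias. Section 3 reduces upper bounds on $ET$ to a stationary problem with a fixed lag.

In Section 4, we prove that $10^{-4}E\tau\le ET\le10^4E\tau$ for every irreducible, positive recurrent, reversible chain in continuous time and every initial distribution. The constants have not been optimized.

Section 5 concerns return probabilities of $n$-state chains. We show that the least possible trace of $e^Q$ is $\exp(-n/e+o(n))$. This gives a necessary condition, sharp in the exponent, for a stochastic matrix to be embeddable in continuous time (see Baake and Sumner [5] for that problem). The classical condition on the diagonal, Goodman's inequality $\prod_xP(x,x)\ge\det P>0$ [7], gives no bound in terms of $n$ alone. Finally, Section 6 deduces that the worst ratio $ET/E\tau$ among irreducible $n$-state chains is $\exp(n/e+o(n))$.

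## 2. THE ONE-PATH CONSTRUCTION

The following assumption is in force throughout.

**A1.** $X$ is an irreducible, nonexplosive, positive recurrent continuous-time Markov chain with right-continuous paths, on a countable set with at least two elements.

We write $Q$ for the generator, $p_t$ for the transition function, and $\|\cdot\|$ for total variation distance. The initial distribution is arbitrary unless a subscript specifies it.

Let $X'$ be a copy of $X$, let $X^*$ be an independent stationary version, and set $\tau=\inf\{t\ge 0:X'(t)=X^*(t)\}$. Put $Z=X^*(0)$, let $S$ be the time at which $X'$ first visits $Z$, and define
$$X(t)=X'(t)\quad(t\le S),\qquad X(S+t)=X^*(t)\quad(t\ge0).$$
By the strong Markov property, the conditional law of $X$ given $Z$ is the law of $X'$. This therefore realizes the construction in Eq. (1.1), and
$$T\wedge S=\tau\wedge S. \tag{2.1}$$

If $T$ is treated as a coupling time, the estimator of $Ef(X(t))$ given in [6] is
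$$\hat\alpha(t)=\pi f+[f(X(t))-f(X^*(t))]\,I(T>t).$$

**Proposition 1.** *If the state space is finite and $X(0)=x$, then, as $t\downarrow0$,*
$$E\hat\alpha(t)-Ef(X(t))=\frac{t^2}{4}\sum_{z\ne x}\ \sum_{y\ne x,z}\pi(z)Q(x,z)Q(z,y)\,[f(y)-f(z)]+O(t^3).$$

*Proof.* Replacing $(X,T)$ by $(X',\tau)$ gives an unbiased estimator. The two estimators agree unless $S\le t$ and $S<\tau$, in which case both $X'$ and $X^*$ jump in $[0,t]$. Three or more jumps have probability $O(t^3)$.

With exactly two jumps, $X^*$ moves from $z$ to some $y\ne x$ at a time $a$, and $X'$ moves from $x$ to $z$ at a time $b>a$. Then $\tau>t$, whereas $T\le t$ precisely when $a+b\le t$. In that case the estimators differ by $f(y)-f(z)$. The region $\{0<a<b,\ a+b\le t\}$ has area $t^2/4$. ∎

**Example 1:** Consider an initially empty Erlang loss system with unit arrival rate and at least two servers, and take $f(x)=x$. The bias is $\pi(1)t^2/4+O(t^3)$. (The shift-coupling estimator in Section 5 of [6] is not affected by this difficulty.)

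**Example 2:** Let $X(t)=N(t)\bmod n$, where $N$ is a unit rate Poisson process. This is a closed cyclic network with one customer. The difference of two independent copies is a symmetric walk on the cycle with jump rate 2, so $E\tau\le n^2/8$.

## 3. REDUCTION TO A FIXED LAG

For $s\ge0$, let $T_s=\inf\{t\ge0:X(t)=X(s+t)\}$. Put
$$w(t)=P_\pi(\tau>t),\qquad m=E_\pi\tau,\qquad J=\sup_sE_\pi T_s.$$
The coupling inequality gives
$$\beta(t):=\sum_z\pi(z)\|p_t(z,\cdot)-\pi\|\le w(t). \tag{3.1}$$
For the stationary chain, the joint law of two path segments separated by a gap $t$ is within $\beta(t)$ of the product of their laws.

**Lemma 1.**

(a) $m\le2E\tau$.

(b) $ET_s\le2E\tau+2J$ *for every $s$, and* $ET\le5E\tau+2J$.

(c) *If $P_\pi(T_s>L)\le1/6$, then $E_\pi T_s\le14m+6L$. In particular, $E_\pi T_s\le86m$ when $s\ge24m$.*

*Proof.* (a) Let $Y$ be a third independent chain, also stationary. Let $\tau'$ and $\tau^*$ be its meeting times with $X'$ and $X^*$. On $\{\tau\le\tau'\wedge\tau^*\}$, the strong Markov property at $\tau$ shows that $\tau^*$ and $\tau'$ have the same conditional law. On $\{\tau'<\tau,\ \tau'\le\tau^*\}$, the same argument at $\tau'$ applies to $\tau^*$ and $\tau$. Outside these two events, $\tau^*<\tau$. Hence
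$$w(t)=P(\tau^*>t)\le P(\tau'>t)+P(\tau>t)=2P(\tau>t).$$

(b) Looking only at times in $[t,2t]$, we have, for any initial distribution,
$$P(T_s>2t)\le P_\pi(T_s>t)+\|P(X(t)\in\cdot)-\pi\|. \tag{3.2}$$
Integration gives the first claim.

Next, Eq. (2.1) implies $T\le\tau+T^*$, where $T^*=\inf\{t\ge 0:X^*(t)=X^*(S+t)\}$. Given $Z=z$, the lag $S$ is independent of $X^*$. Applying Eq. (3.2) from $z$ and averaging, we get $ET^*\le2J+2m$. Now use (a).

(c) Write $u(t)=P_\pi(T_s>t)$. For $t\le s/2$, the intervals $[0,t]$ and $[s,s+t]$ are at least $t$ apart, so
$$u(t)\le w(t)+\beta(t)\le2w(t). \tag{3.3}$$
Since $u$ is nonincreasing, $\int_0^su\le4m$.

The event $\{T_s>s+3t\}$ excludes a meeting in each of $[0,t]$ and $[s+2t,s+3t]$. These two requirements involve path segments separated by $t$, so $u(s+3t)\le u(t)^2+w(t)$. For every finite $R$, it follows that
$$\int_0^Ru\le4m+3\int_0^Ru^2+3m\le7m+3L+\frac12\int_0^Ru.$$
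This proves the first claim. If $s\ge24m$, Eq. (3.3) and Markov's inequality allow $L=12m$. ∎

## 4. REVERSIBLE CHAINS

We now add the following assumption.

**A2.** $\pi(x)Q(x,y)=\pi(y)Q(y,x)$ for all $x,y$.

**Theorem 1.** *Under A1 and A2, for every initial distribution,*
$$10^{-4}E\tau\le ET\le10^4E\tau,$$
*where infinite values are allowed. Moreover, $ET_s\le10^4E\tau$ for every fixed $s$.*

The upper bound uses the second moment method with a measure of small energy, a standard device for independent chains (see Salisbury [15]). The difficulty here is that a path conditioned to close a loop can look very different from an unconditioned path. We remove this difference by weighting each loop according to its midpoint.

**Lemma 2.** *Under A1 and A2, $P_\pi(T_s>t)\le(2s+20m)/t$ for all $s,t>0$.*

*Proof.* We may assume $m<\infty$ and $t\ge s/2$. Put $k_a(x,y)=p_a(x,y)/\pi(y)$, which is symmetric. For a probability distribution $\eta$, let
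$$d_j(a)=\sum_{x,y}\eta(x)\eta(y)k_a(x,y)^j,\qquad j=1,2.$$
Then $d_1(a)=\sum_z\pi(z)\big(\sum_x\eta(x)k_{a/2}(x,z)\big)^2\ge1$ and $d_1^2\le d_2$. Hence
$$0\le d_1-1\le(d_2-1)/2. \tag{4.1}$$

Fix $\theta>0$, and take $\eta(x)$ proportional to $E_\pi[e^{-\theta\tau};X'(\tau)=x]$. The strong Markov property at $\tau$ gives
$$\frac{\pi(y)^2}{\theta}=E_\pi[e^{-\theta\tau}]\sum_x\eta(x)\int_0^\infty e^{-\theta a}p_a(x,y)^2\,da.$$
Multiply by $\eta(y)/\pi(y)^2$ and sum over $y$. By Jensen's inequality, $\int_0^\infty e^{-\theta a}d_2(a)\,da\le e^{\theta m}/\theta$. Consequently,
$$D:=\int_0^t(d_2(a)-1)\,da\le e^{\theta t}\,\frac{e^{\theta m}-1}{\theta}. \tag{4.2}$$

Now define
$$\psi(x,z)=\min\{1,1/k_{s/2}(x,z)\},\qquad c(x)=\sum_z\pi(z)k_{s/2}(x,z)^2\psi(x,z).$$
Since $k-\frac14\le\min(k,k^2)\le k$, we have $\frac34\le c(x)\le1$. With $X$ stationary, set
$$\xi_a=\sum_x\frac{\eta(x)}{\pi(x)^2c(x)}\,\psi\big(x,X(a+s/2)\big)\,I\big(X(a)=X(a+s)=x\big).$$
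The term indexed by $x$ has mean $\eta(x)$. Thus $E\xi_a=1$ and, by the Markov property,
$$E\xi_0\xi_a=d_1(a-s)\qquad(a\ge s). \tag{4.3}$$

For $0\le a\le s/2$, the product $\xi_0\xi_a$ vanishes unless the states at times $0,a,s/2,s,s+a$ have the form $x,y,z,x,y$. Bounding the factor $\psi$ in $\xi_a$ by one gives
$$E\xi_0\xi_a\le\frac{16}9\sum_{x,y,z}\frac{\eta(x)\eta(y)}{\pi(x)\pi(y)^2}\,p_a(x,y)^2\,p_{s/2-a}(y,z)\,p_{s/2}(z,x)\psi(x,z).$$
But $p_{s/2}(z,x)\psi(x,z)\le\pi(x)$. Summing over $z$, we obtain
$$E\xi_0\xi_a\le\tfrac{16}9\,d_2(a)\qquad(0\le a\le s/2). \tag{4.4}$$

We avoid separations between $s/2$ and $s$ by using only the blocks $[3is/2,(3i+1)s/2]$, $i\ge0$. The number $K$ of blocks contained in $[0,t]$ is at least $t/(2s)$. Let $N_i$ be the average of $\xi$ over block $i$. Eqs. (4.1), (4.3), and (4.4) give
$$EN_0^2\le\frac{16}9\Big(1+\frac{4D}s\Big),\qquad\sum_{i=1}^{K-1}|\operatorname{cov}(N_0,N_i)|\le\frac Ds.$$
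So $\sum_{i<K}N_i$ has mean $K$ and variance at most $K(1+10D/s)$. This sum vanishes on $\{T_s>t\}$, and Chebyshev's inequality yields $P_\pi(T_s>t)\le(2s+20D)/t$. Let $\theta\downarrow0$ in Eq. (4.2). ∎

For the lower bound, we prove a weak Poincaré inequality, in the sense of Röckner and Wang [14], for the pair chain killed on the diagonal.

**Lemma 3.** *Under A1 and A2, $E\tau\le5826\,EU$, where $U=\tau\wedge S$.*

*Proof.* Let $Y$ again be a third independent stationary chain. Let $V$ follow $X^*$ up to $\tau$ and $X'$ afterwards. Put $W(a)=X'(S+a)$ and $Y_S(a)=Y(S+a)$. The processes $V$ and $W$ are stationary chains starting at $Z$, and $(V,W,S)$ is independent of $Y$. Each of $(V,Y)$, $(W,Y)$, and $(W,Y_S)$ is therefore a pair of independent stationary chains.

Suppose that $X'$ and $Y$ do not meet in $[0,2t]$. If $\tau\le t$, then $V$ and $Y$ do not meet in $[t,2t]$. If $S\le t$, then $W$ and $Y_S$ do not meet in $[0,t]$. Hence $P(\tau>2t)\le P(U>t)+2w(t)$, and
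$$E\tau\le2EU+4m. \tag{4.5}$$

Let $\mathcal E$ be the Dirichlet form of the independent pair chain. Let $g$ be a symmetric function of two states that takes values in $[0,1]$ and vanishes on the diagonal. Suppose that $\Xi$ is the stationary pair chain, or that chain with one coordinate frozen at its initial value. Then
$$\Delta(\Xi):=\sup_{a\le t}|g(\Xi(a))-g(\Xi(0))|^2\quad\text{satisfies}\quad E\Delta(\Xi)\le13\,t\,\mathcal E(g). \tag{4.6}$$
Indeed, let $M$ and $\hat M$ be the Dynkin martingales of $g$ for $\Xi$ and for its reversal from time $t$. Their second moments at time $t$ are at most $2t\mathcal E(g)$. At continuity times, the decomposition of Lyons and Zheng [10] reads
$$g(\Xi(a))-g(\Xi(0))=\tfrac12(M_a-\hat M_t+\hat M_{t-a}),$$
and Doob's inequality gives Eq. (4.6).

Let $U'$ be the first time $a$ at which $X'(a)\in\{Y(a),Y(0)\}$, and consider the event $\{U\le U'\le t\}$. If $U=\tau$, then $(V,Y)$ or $(V,Y(0))$ reaches the diagonal by time $t$. If $U=S$, then $(W,Y(0))$ or $(W,Y_S)$ does so, and the last of these starts at a point that $(Z,Y)$ visits by time $t$. On this event, therefore,
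$$g(Z,Y(0))^2\le\Delta(V,Y)+\Delta(V,Y(0))+\Delta(W,Y(0))+2\Delta(Z,Y)+2\Delta(W,Y_S).$$
The event $\{U'\le U\le t\}$ is handled by exchanging $X^*$ and $Y$. We conclude that
$$Eg(Z,Y(0))^2\le2P(U>t)+182\,t\,\mathcal E(g). \tag{4.7}$$

Let $G_a$ be the semigroup of the pair chain killed on the diagonal. It is self-adjoint on $L^2(\pi\times\pi)$, so $w(a)=\langle1,G_a1\rangle$ is smooth for $a>0$. Take $g=G_{a/2}1$. Then $\langle g,g\rangle=w(a)$. Since killing only decreases the semigroup on nonnegative functions,
$$\mathcal E(g)\le\lim_{b\downarrow0}b^{-1}\langle g,g-G_bg\rangle=-w'(a).$$
With $t=a/364$, Eq. (4.7) gives $w(a)\le2P(U>a/364)-\frac12aw'(a)$. Integrating by parts over $(0,R)$, we find
$$\int_0^Rw\le728\,EU+\frac12\int_0^Rw.$$
Thus $m\le1456\,EU$, and Eq. (4.5) completes the proof. ∎

*Proof of Theorem 1.* By Eq. (2.1), $T\ge U$, so Lemma 3 gives the lower bound. For the upper bounds, assume $E\tau<\infty$. If $s\le24m$, Lemma 2 allows $L=408m$ in Lemma 1(c). Larger lags are covered by the last part of Lemma 1(c). Hence $J\le2462m\le4924E\tau$, and Lemma 1(b) applies. ∎

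**Example 1 (continued):** The loss system is reversible, so Theorem 1 applies even though $\hat\alpha$ is biased. For this chain, as for every chain satisfying A1 and A2, $T$ retains an integrated form of the coupling inequality:
$$\int_0^\infty\|P(X(t)\in\cdot)-\pi\|\,dt\le10^4\,ET.$$

## 5. THE SMALLEST TRACE OF A TRANSITION MATRIX

Without reversibility, loops of a given duration can be very rare. We now determine how rare. Let $a_n$ be the infimum of $\operatorname{tr}e^Q$ over all $n\times n$ generators.

**Example 2 (continued):** At time $n/e$, a return requires either no jump or at least $n$ jumps. The first event has probability $e^{-n/e}$. The Chernoff bound
$$P(N(a)\ge n)\le e^{-a}(ea/n)^n\qquad(a<n) \tag{5.1}$$
bounds the second by the same quantity. Thus $a_n\le2ne^{-n/e}$.

**Theorem 2.** $a_n=\exp(-n/e+o(n))$ *as $n\to\infty$.*

The proof separates two cases. Either the chain can keep returning quickly to some state, or it makes long loops consisting of at most $n$ short independent pieces. In the second case, we rescale the pieces until the loops fit the required duration. The decomposition is by loop erasure, which Norris et al. [11] also apply to hitting times. The extremal role of the cycle parallels that of the Erlang distribution in Aldous and Shepp [4].

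We need the following theorem of Yao [17]: *if $f$ is a phase-type density with $n$ phases, then $f(t)/t^{n-1}$ is nonincreasing on $(0,\infty)$.*

*Proof of Theorem 2.* Only the lower bound remains. By continuity, we may take $Q$ irreducible. Put $F(t)=\operatorname{tr}e^{tQ}$. Start the chain at $x$, kill it at rate $\theta$ while at $x$, apply Yao's theorem to the lifetime, and let $\theta\downarrow0$. This shows that $p_t(x,x)/t^{n-1}$ is nonincreasing. Hence
$$F(t)\le t^{n-1}F(1)\qquad(t\ge1). \tag{5.2}$$

Fix $\epsilon\in(0,1)$, and set
$$B=[1,1+\epsilon],\qquad\delta=\epsilon^2/64,\qquad\lambda=n/e,\qquad h=n^{-1/2}.$$
Below, $n$ is large in terms of $\epsilon$, and all error terms are uniform in $Q$.

An *excursion* from $x$ is the path between a departure from $x$ and the next return. We denote its duration by $\zeta$. When indexed by the time spent at $x$, the excursions form a Poisson process whose intensity $\mathsf n_x$ has total mass $-Q(x,x)$. Let $\sigma_x(\ell)$ be $\ell$ plus the total duration of the excursions with index at most $\ell$.

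The measure $\mathsf L_t=\sum_yP_y(\,\cdot\,;X(t)=y)$ on loops of duration $t$ has mass $F(t)$ and is invariant under cyclic shifts of time (see Le Jan [9]). Let $\Lambda$ be the time spent at $x$ during $[0,t]$. Then
$$F(t)\ge\mathsf L_t\Big[\frac1\Lambda\int_0^tI(X(a)=x)\,da;\ \Lambda>0\Big]=t\,E_x\big[\Lambda^{-1};X(t)=x\big].$$
Divide by $t$, integrate over $B$, and change variables to the time spent at $x$. Together with Eq. (5.2), this gives, for every $x$,
$$F(1)\ge e^{-\epsilon n}\int_0^\infty P(\sigma_x(\ell)\in B)\,\frac{d\ell}\ell. \tag{5.3}$$

Define
$$\kappa_x=\mathsf n_x(\zeta>\delta),\qquad\Psi_x=\lambda+\mathsf n_x(e^{\lambda\zeta}-1;\zeta\le\delta).$$

**Case 1: $\Psi_x>\kappa_x$ for some $x$.** Exclude excursions longer than $\delta$, and tilt the remaining process by $e^{\lambda\sigma_x(\ell)}$. We obtain
$$P(\sigma_x(\ell)\in B)\ge e^{(\Psi_x-\kappa_x)\ell}\,e^{-\lambda(1+\epsilon)}\,P(\tilde\sigma(\ell)\in B),$$
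where $\tilde\sigma$ is a subordinator with unit drift and jumps at most $\delta$. Its mean is $a\ell$ for some $a>0$, and its variance is at most $\delta a\ell$. When $a\ell\in[1+\epsilon/4,1+3\epsilon/4]$, Chebyshev's inequality gives $P(\tilde\sigma(\ell)\in B)\ge\frac12$. By Eq. (5.3),
$$F(1)\ge\exp(-n/e-2\epsilon n-o(n)). \tag{5.4}$$

**Case 2: $\Psi_x\le\kappa_x$ for all $x$.** In this case, for every $x$,
$$1+\mathsf n_x(\zeta;\zeta\le\delta)\le\frac{\kappa_x}\lambda,\qquad\mathsf n_x(h<\zeta\le\delta)\le\frac{\kappa_x}{e^{\lambda h}-1}\le\frac{\kappa_x}{2n}. \tag{5.5}$$

*Step 1: Decomposing an excursion.* Given an excursion from $x$, let $y_1$ be its first state. Let $y_{i+1}$ be the state entered after its last visit to $y_i$, stopping when $y_{k+1}=x$. This defines a *skeleton* $\gamma=(y_1,\dots,y_k)$ of distinct states, with $k<n$.

The last exits cut the excursion into $k$ pieces. Piece $i$ consists of a time $\ell_i$ spent at $y_i$, interrupted by excursions from $y_i$ that avoid $x,y_1,\dots,y_{i-1}$. Let $\mathcal A_i$ be the set of excursions from $y_i$ that avoid these states and last at most $h$. Call the original excursion *tame* if each piece $i$ uses only excursions in $\mathcal A_i$.

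Put $\rho_i=\mathsf n_{y_i}(\mathcal A_i^c)\ge\kappa_{y_i}$. Every concatenation of such pieces is a tame excursion with skeleton $\gamma$, and its decomposition is unique. Summing over the excursions within piece $i$ gives that piece the weight $e^{-\rho_i\ell_i}Q(y_i,y_{i+1})\,d\ell_i$. The restriction of $\mathsf n_x$ to tame excursions is therefore
$$\sum_\gamma c_\gamma P_\gamma,\qquad c_\gamma=Q(x,y_1)\prod_{i=1}^k\frac{Q(y_i,y_{i+1})}{\rho_i}.$$
Under the probability $P_\gamma$, the pieces are independent and $\ell_i$ is exponential with rate $\rho_i$. Given $\ell_i$, the excursions of piece $i$ form a Poisson process on $[0,\ell_i]$ with intensity $\mathsf n_{y_i}$ restricted to $\mathcal A_i$.

By Eq. (5.5), piece $i$ has mean duration
$$M_i=\frac{1+\mathsf n_{y_i}(\zeta;\mathcal A_i)}{\rho_i}\le\frac1\lambda.$$
Thus $M_\gamma:=E_\gamma\zeta\le n/\lambda=e$.

Define $P_{\gamma,r}$ in the same way, with the mean of every $\ell_i$ multiplied by $r$. Conditioning on the $\ell_i$ and using $1/\lambda\le h$, we find
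$$E_{\gamma,r}\zeta=rM_\gamma,\qquad\operatorname{var}_{\gamma,r}\zeta\le\sum_i(r^2M_i^2+rhM_i)\le(r^2+r)hM_\gamma. \tag{5.6}$$
The relative entropy of $P_{\gamma,r}$ with respect to $P_\gamma$ is $k\phi(r)$, where $\phi(r)=r-1-\log r$.

*Step 2: Finding long tame excursions.* Run the chain from any state. By Eq. (5.5) and a union bound, the following event has probability at least $\frac12$: for every $x$, the first excursion from $x$ longer than $h$ is also longer than $\delta$.

Among all excursions longer than $h$, from all states, consider the one that ends first. It is tame, since the excursions within it end earlier. On the event just described, it is also the first excursion longer than $\delta$ from its base point. For each $x$, the first such excursion has law $\mathsf n_x(\,\cdot\mid\zeta>\delta)$. Hence some $x$, which we now fix, satisfies
$$\sum_\gamma c_\gamma P_\gamma(\zeta>\delta)\ge\frac{\kappa_x}{2n}. \tag{5.7}$$

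If $M_\gamma\le\delta/2$, Eq. (5.6) gives
$$P_\gamma(\zeta>\delta)\le\frac{8hM_\gamma}{\delta^2},\qquad E_\gamma(\zeta;\zeta\le\delta)\ge M_\gamma-\frac{E_\gamma\zeta^2}\delta\ge\frac{M_\gamma}4.$$
Such skeletons contribute at most $32h\delta^{-2}\mathsf n_x(\zeta;\zeta\le\delta)$ to Eq. (5.7). By Eq. (5.5), this is at most $\kappa_x/(4n)$. Therefore
$$\sum_{\gamma:\,M_\gamma>\delta/2}c_\gamma\ge\frac{\kappa_x}{4n}. \tag{5.8}$$

*Step 3: Adjusting the duration.* Let $b=1+\epsilon/2$. To each skeleton in Eq. (5.8), assign
$$j=\max\{1,\lfloor b/M_\gamma\rfloor\}\le3/\delta,\qquad r=\frac b{jM_\gamma}.$$
If $M_\gamma\ge b$, then $j=1$ and $1/e\le r\le1$, so $j\phi(r)\le\phi(1/e)=1/e$. Otherwise $1\le r\le1+1/j$, and
$$j\phi(r)\le1-j\log(1+1/j)\le1-\log2<1/e.$$

Fix a value of $j$ whose skeletons have total weight at least $\delta\kappa_x/(12n)$, and put
$$\mathcal W=\{|\zeta-b/j|\le\epsilon/(4j)\}.$$
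For these skeletons, Eq. (5.6) gives $P_{\gamma,r}(\mathcal W)=1-o(1)$. The entropy inequality gives
$$P_{\gamma,r}(\mathcal W)\log\frac1{P_\gamma(\mathcal W)}\le n\phi(r)+\log2\le\frac n{ej}+\log2.$$
Consequently,
$$\exp\Big(-\frac n{ej}-o(n)\Big)\le\frac{\mathsf n_x(\mathcal W)}{\kappa_x}\le2. \tag{5.9}$$
The upper bound follows from Eq. (5.5), because $\zeta\ge1/j>h$ on $\mathcal W$.

*Step 4: Assembling the loop.* For $\ell\in[1/\kappa_x,2/\kappa_x]$, consider three independent events concerning the excursions from $x$ with index at most $\ell$.

1. Exactly $j$ of them lie in $\mathcal W$. Since $j\le3/\delta$, Eq. (5.9) shows that this has probability at least $\exp(-n/e-o(n))$.
2. None outside $\mathcal W$ is longer than $\delta$. This has probability at least $e^{-2}$.
3. The time $\ell$ and the durations of those in $\mathcal W^c\cap\{\zeta\le\delta\}$ sum to at most $\epsilon/4$. By Eq. (5.5), this sum has mean at most $2/\lambda$, so the probability is $1-o(1)$.

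Together, these events imply $\sigma_x(\ell)\in B$. Eq. (5.3) then gives Eq. (5.4) in Case 2 as well. Since $\epsilon$ is arbitrary, the theorem follows. ∎

A state with a sizable return probability helps only if the chain spends enough time there. This can be arranged without changing the exponent.

**Corollary 1.** *There is a sequence $b_n=\exp(-n/e-o(n))$ with the following property. For every irreducible $n$-state chain and every $s>0$, some state $x$ has $\pi(x)\ge n^{-2}$ and $p_s(x,x)\ge b_n$, provided $n$ exceeds an absolute constant.*

*Proof.* Rescale time so that $s=1$. Let $\chi$ be the indicator of $\{x:\pi(x)<n^{-2}\}$, so that $\pi\chi\le1/n$. Put $Q'=Q-2n\operatorname{diag}(\chi)$.

The Feynman–Kac formula and Jensen's inequality give $\pi e^{tQ'}1\ge e^{-2t}$. The Perron root of $Q'$ is thus at least $-2$. Subtracting this root from the diagonal, and conjugating by the diagonal matrix of the positive right eigenvector, turns $Q'$ into a generator. Hence $\operatorname{tr}e^{Q'}\ge e^{-2}a_n$.

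On the other hand, with $A=\int_0^1\chi(X(a))\,da$,
$$\operatorname{tr}e^{Q'}=\mathsf L_1[e^{-2nA}]\le ne^{-n}+2\,\mathsf L_1[1-A]=ne^{-n}+2\sum_{x:\,\chi(x)=0}p_1(x,x).$$
The result now follows from Theorem 2. ∎

## 6. CHAINS THAT NEED NOT BE REVERSIBLE

**Theorem 3.** *The supremum of $ET/E\tau$, over all irreducible continuous-time chains with $n$ states and all initial distributions, is $\exp(n/e+o(n))$ as $n\to\infty$.*

*Proof of the upper bound.* Fix $0<s\le24m$. Choose $x$ as in Corollary 1, and let $H_x$ be its hitting time. The standard identity
$$\pi(x)E_\pi H_x=\int_0^\infty(p_t(x,x)-\pi(x))\,dt$$
(Aldous and Fill [3, Chap. 2]) and Eq. (3.1) give $E_\pi H_x\le m/\pi(x)^2\le n^4m$.

From the first visit to $x$ onward, perform successive trials. In each trial, run the chain for time $s$, declare success if it is then at $x$, and otherwise wait until it reaches $x$. The trials are i.i.d., with success probability at least $b_n$. Since $p_s(x,\cdot)\le n^2\pi(\cdot)$, their mean duration is at most $s+n^6m$.

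The first successful trial starts no earlier than $T_s$. By Wald's identity,
$$E_\pi T_s\le\Big(n^4+\frac{24+n^6}{b_n}\Big)m.$$
Lemma 1(c) covers the lags $s>24m$. Hence $J\le m\exp(n/e+o(n))$, and parts (a) and (b) of Lemma 1 give the upper bound.

The cyclic network supplies the matching lower bound.

**Example 2 (continued):** Put $a=n/e$. Given $N$, the lag $S$ equals each of its first $n-1$ jump times with probability $1/n$. For large $n$, therefore,
$$P(a\le S\le a+1)\ge\frac1nP\big(N(a)<N(a+1)\le n-1\big)\ge\frac1{2n}.$$

Suppose that $a\le S\le a+1$ and $i\le T<i+1$, where $i$ is an integer. The number of jumps in $(T,T+S]$ is a multiple of $n$. So either $[i+1,i+a]$ contains no jump, or $[i,i+a+2]$ contains at least $n$ jumps. By Eq. (5.1), the probability that one of these occurs is at most
$$e^{1-a}+e^{-a-2}(1+2e/n)^n\le34e^{-a}.$$
Take $L=\lfloor e^{a}/(136n)\rfloor$. A union bound over $0\le i<L$ gives $P(T\ge L)\ge1/(4n)$. Since $E\tau\le n^2/8$,
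$$\frac{ET}{E\tau}\ge\frac{2L}{n^3}=\exp\big(n/e-O(\log n)\big).$$
This completes the proof of Theorem 3. ∎
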